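# A SHORT CONVERGENCE PROOF FOR A HYBRID METHOD FOR RICCATI EQUATIONS FROM TRANSPORT THEORY

Claude

*Autonomous unpublished manuscript*

*Yu, Dong, Wen and Chen solve the Riccati equation of transport theory by nonlinear block Gauss–Seidel sweeps, started at zero and followed by Newton steps. We give a short, self-contained proof that this method converges monotonically to the minimal positive solution, the critical case included. Each half of a sweep is a Newton step on one block, so one induction covers both phases, and no information on the Jacobian at the solution is needed. We also deduce their theorem on the double Newton step, under their hypotheses, from a single identity.*

## 1. Introduction

This note concerns the nonsymmetric algebraic Riccati equation (NARE) of transport theory,

$$XCX-AX-XD+B=0, \tag{1}$$

whose $n\times n$ coefficients are

$$A=\operatorname{diag}(\delta_i)-eq^T,\quad B=ee^T,\quad C=qq^T,\quad D=\operatorname{diag}(\gamma_i)-qe^T .$$

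Here $e$ is the vector of ones and

$$\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i}.$$

We assume throughout that $0\le\alpha<1$, $0<c\le1$, $0<\omega_n<\dots<\omega_1<1$, $c_i>0$ and $\sum_i c_i=1$.

By the work of Juang [6] and Lu [8], the minimal positive solution of (1) has entries $u_i^*v_j^*/(\delta_i+\gamma_j)$, where $w^*=(u^*,v^*)\in\mathbb R^{2n}$ is the minimal positive solution of

$$R(w):=w-w\circ Mw-e=0,\qquad w=\begin{bmatrix}u\\v\end{bmatrix},\quad M=\begin{bmatrix}0&P\\Q&0\end{bmatrix}. \tag{2}$$

In (2), $\circ$ is the entrywise product, $P_{ij}=q_j/(\delta_i+\gamma_j)>0$ and $Q_{ij}=q_j/(\delta_j+\gamma_i)>0$. For this vector equation, Bai, Gao and Lu [1] introduced the nonlinear block Gauss–Seidel (NBGS) iteration

$$u^{(k+1)}=u^{(k+1)}\circ Pv^{(k)}+e,\qquad v^{(k+1)}=v^{(k+1)}\circ Qu^{(k+1)}+e, \tag{3}$$

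and Lu [9] studied Newton's iteration

$$R'(w^{(k)})(w^{(k+1)}-w^{(k)})=-R(w^{(k)}). \tag{4}$$

Yu, Dong, Wen and Chen [12] run (3) first and then switch to (4). Their overall convergence theorem [12, Theorem 3] rests on three earlier results: the convergence theorem for (3), the convergence theorem for (4), and the fact that $R'(w^*)$ is a nonsingular or an irreducible singular M-matrix. The M-matrix property of $R'(w^*)$ also underlies more recent analyses, such as [7].

The closest unified treatment that we know is Poloni's [11]. He obtains this property from the asymptotic rate of a fixed-point iteration and passes to the iterates by Perron–Frobenius theory. He then treats splitting methods and Newton's method by separate inductions. He also observes that one may switch between splitting methods, because they all preserve $w\le w^*$ and $R(w)\le0$ [11, Remark 12].

Our proof needs none of these results. Both halves of (3), and also (4), are instances of one linear equation. The current error $w^*-w$ shows that this equation can be solved by a geometric series. The convergence theorems for (3) and (4) from zero then become special cases of the result.

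The ingredients have precedents. Using the error as the positive vector that makes a Newton system solvable is an idea found in Guo and Laub's analysis of the matrix Newton iteration [5]. The series form of the Newton step is used by Esparza, Kiefer and Luttenberger [3], and Newton steps on part of the variables are classical [10]. Our contribution is to combine these into one argument for the whole hybrid method.

In the critical case, where $R'(w^*)$ is singular, [12] adds a double Newton step, a device used for Riccati equations by Guo and Lancaster [4] and Guo and Laub [5]. Its analysis in [12, Theorem 5] involves an auxiliary point, the Banach lemma and a chain of perturbation estimates. We replace these by the trapezoidal rule, which is exact here because $R'$ is affine.

Section 2 proves the overall convergence and Section 3 treats the double step. Section 4 illustrates both on a small example.

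**Notations.** Inequalities between vectors or matrices, strict ones included, hold in every entry. The two *blocks* of a vector in $\mathbb R^{2n}$ are its first and last $n$ entries. We write $I$ for the identity of order $2n$, and $E_u=\operatorname{diag}(I_n,0)$, $E_v=\operatorname{diag}(0,I_n)$. We say that $E_u$ *selects* the first block, $E_v$ the second, and $I$ both. The symbol $\|\cdot\|$ denotes any fixed vector norm and its induced matrix norm.

## 2. Overall convergence of the hybrid method

The method of [12] is the following.

**Algorithm 2.1.**

1. Start from $w^{(0)}=0$.
2. For $0\le k<k_0$, obtain $w^{(k+1)}$ from (3).
3. For $k\ge k_0$, obtain $w^{(k+1)}$ from (4).

At a point $w$, put

$$r=-R(w),\qquad K=K(w)=\operatorname{diag}(Mw)+\operatorname{diag}(w)M .$$

Then $R'(w)=I-K$, and $K\ge0$ when $w\ge0$. Multiplying out (2) gives, for every $s$,

$$-R(w+s)=r+Ks-s+s\circ Ms. \tag{5}$$

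For $E\in\{E_u,E_v,I\}$, the *$E$-step* replaces $w$ by $w+s$, where

$$s=E(r+Ks). \tag{6}$$

**Lemma 1.** *The $I$-step is the Newton step (4). The $E_u$-step and the $E_v$-step are the first and second halves of (3).*

*Proof.* The first claim follows from $R'(w)=I-K$. For $E\ne I$, equation (6) says that $s=Es$ and $E(r+Ks-s)=0$. If $s=Es$, then $s$ and $Ms$ are supported on different blocks, so $s\circ Ms=0$. By (5), the second condition then reads $ER(w+s)=0$. Thus the step solves one block of (2) with the other block of unknowns held fixed. ∎

**Lemma 2.** *Suppose that $0\le w<w^*$, that $r\ge0$, and that $r$ is positive on some block selected by $E$. Then (6) has a unique solution $s$, and*

$$0\le s<w^*-w,\qquad t:=r+Ks>0.$$

*Proof.* Let $h=w^*-w>0$. Since $R(w+h)=0$, identity (5) gives

$$r+Kh=h-h\circ Mh<h. \tag{7}$$

Hence $EKh\le\theta h$ for some $\theta\in(0,1)$, and so $(EK)^jh\le\theta^jh$ for all $j$. As $EK\ge0$ and $h>0$, the series $\sum_{j\ge0}(EK)^j$ converges. Therefore $(I-EK)^{-1}$ exists and is $\ge I$. Applying it to

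$$(I-EK)s=Er\ge0,\qquad (I-EK)(h-s)=h-E(r+Kh)>0$$

yields $0\le s<h$.

On a selected block where $r>0$, we have $s=t\ge r>0$. On the other block we then have $Ms>0$. There $t\ge r+w\circ Ms>0$, because the nonnegative vectors $r$ and $w$ have the positive sum $e+w\circ Mw$. ∎

We can now prove [12, Theorem 3], with strict inequality at the switch as well.

**Theorem 3.** *For every $k_0\in\{0,1,2,\dots\}\cup\{\infty\}$, Algorithm 2.1 is well defined, its iterates satisfy*

$$0=w^{(0)}<w^{(1)}<w^{(2)}<\dots<w^*,$$

*and $\lim_{k\to\infty}w^{(k)}=w^*$.*

*Proof.* By Lemma 1, the algorithm performs $E$-steps in the order

$$\underbrace{E_u,E_v,\ \dots,\ E_u,E_v}_{k_0\text{ pairs}},\ I,\ I,\ \dots$$

The hypotheses of Lemma 2 hold at the first step, where $w=0$ and $r=e$. If they hold at some step, then $0\le w+s<w^*$, and (5) and (6) give

$$s=Et,\qquad -R(w+s)=(I-E)t+s\circ Ms\ge0,\qquad\text{with } t>0.$$

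If $E=I$, the new residual is $t\circ Mt>0$. If $E\ne I$, it is positive on the block that $E$ leaves out, and the next step selects that block. So the hypotheses hold at every step.

Since $s=Et$, each step strictly increases the blocks it selects and fixes the rest. This proves the inequalities. It also shows that the iterates, half-steps included, converge to some $\bar w$ with $0<\bar w\le w^*$. Now $0\le Er\le s\to0$, and each block is selected infinitely often, so $R(\bar w)=0$. By minimality, $\bar w=w^*$. ∎

**Remark.** The existence of $w^*$ is known [6, 8] and is presupposed in [12, Theorem 3]. For completeness we verify it, using a moment relation of the kind that is classical for $H$-equations [2, 6].

The map $w\mapsto w^+=e+w\circ Mw$ preserves order on nonnegative vectors. Its iterates from $0$ are therefore nondecreasing and lie below every positive solution of (2), and it suffices to bound them. Put $a=\sum_iq_iu_i/\delta_i$ and $b=\sum_jq_jv_j/\gamma_j$. Then

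$$a^++b^+=\sum_iq_i\Big(\frac1{\delta_i}+\frac1{\gamma_i}\Big)+\sum_{i,j}\frac{q_iu_i\,q_jv_j}{\delta_i+\gamma_j}\Big(\frac1{\delta_i}+\frac1{\gamma_j}\Big)=c+ab .$$

If $a,b\le1$, then $b^+\ge b$ gives $a^+\le c-b(1-a)\le1$, and likewise $b^+\le1$. So the iterates are bounded, and their limit is the minimal positive solution.

## 3. The double Newton step in the critical case

The error after a double step can be written down exactly.

**Lemma 4.** *If $R'(w)$ is nonsingular and $d=w-w^*$, then*

$$w-2R'(w)^{-1}R(w)-w^*=-R'(w)^{-1}R'(w^*)\,d. \tag{8}$$

*Proof.* Use (5) at $w^*$ with $s=d$, and at $w$ with $s=-d$:

$$R(w)=R'(w^*)d-d\circ Md,\qquad R(w)=R'(w)d+d\circ Md. \tag{9}$$

Add the two equations and multiply by $R'(w)^{-1}$. ∎

For the rest of this section, as in [12], suppose that $R'(w^*)$ is singular and that its kernel $\mathcal N$ and range $\mathcal X$ satisfy $\mathbb R^{2n}=\mathcal N\oplus\mathcal X$. Let $P_{\mathcal N}$ and $P_{\mathcal X}$ be the associated projections. The next statement is [12, Theorem 5], with an explicit constant and no smallness condition on $\epsilon$.

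**Theorem 5.** *Let $R'(w^{(k)})$ be nonsingular, let $w^{(k+1)}$ be given by (4), and put $d=w^{(k)}-w^*$.*

*(i) If $d\in\mathcal N$, then $w^{(k+1)}-w^*=\frac12d$ and $R(w^{(k+1)})=\frac14R(w^{(k)})$.*

*(ii) If $\|P_{\mathcal X}d\|<\epsilon\|P_{\mathcal N}d\|$ and $\|R'(w^{(k)})^{-1}\|\le\kappa\|d\|^{-1}$, then*

$$\|w^{(k)}-2R'(w^{(k)})^{-1}R(w^{(k)})-w^*\|\le\kappa\,\|R'(w^*)\|\,\|P_{\mathcal N}\|\,\epsilon .$$

*Proof.* (i) By (8), the double step lands on $w^*$, so the single step halves $d$. By (9), $R(w^*+d)=-d\circ Md$ for $d\in\mathcal N$, so halving $d$ divides the residual by four.

(ii) Since $R'(w^*)d=R'(w^*)P_{\mathcal X}d$, the right side of (8) has norm at most

$$\kappa\|d\|^{-1}\cdot\|R'(w^*)\|\cdot\epsilon\|P_{\mathcal N}\|\,\|d\|. \qquad ∎$$

Both theorems of [12] are now proved. As a supplement, we show that the assumption on $\|R'(w^{(k)})^{-1}\|$ can be dropped for the iterates of Algorithm 2.1.

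**Proposition 6.** *Let $w^{(k)}$ be generated by Algorithm 2.1 with $k_0<\infty$. There is a constant $L$ such that, for all $k\ge k_0$,*

$$\|w^{(k)}-2R'(w^{(k)})^{-1}R(w^{(k)})-w^*\|\le L\,\|P_{\mathcal X}(w^{(k)}-w^*)\|.$$

*Proof.* Let $z\ge0$ be an accumulation point of the unit vectors $(w^*-w^{(k)})/\|w^*-w^{(k)}\|$. By (7) and Theorem 3,

$$z\ge K(w^*)z\ge w^*\circ Mz .$$

Thus $R'(w^*)z\ge0$. Moreover, if one block of $z$ is nonzero, then the other is positive, so $z>0$.

The proof of Lemma 2 shows that $R'(w^{(k)})^{-1}\ge0$. Hence

$$G_k:=R'(w^{(k)})^{-1}\big(K(w^*)-K(w^{(k)})\big)\ge0,\qquad I-G_k=R'(w^{(k)})^{-1}R'(w^*).$$

It follows that $G_kz\le z$, so $0\le(G_k)_{ij}\le z_i/z_j$ for all $k\ge k_0$. The right side of (8) equals $-(I-G_k)P_{\mathcal X}(w^{(k)}-w^*)$, and we may take $L=\sup_k\|I-G_k\|<\infty$. ∎

For these iterates, the condition $\|P_{\mathcal X}d\|<\epsilon\|P_{\mathcal N}d\|$ alone therefore bounds the error of the double step by $L\|P_{\mathcal N}\|\,\epsilon\,\|d\|$. The additional factor $\|d\|$ tends to zero.

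## 4. An example

Take $n=1$ and $(\alpha,c)=(0,1)$. Then $P=Q=\frac14$ and $w^*=(2,2)$. The matrix $R'(w^*)$ is singular, with kernel spanned by $(1,1)$ and range spanned by $(1,-1)$. For $k_0=1$, exact arithmetic gives the following values.

| Step | $w$ | $r=-R(w)$ |
|---|---|---|
| start | $(0,\,0)$ | $(1,\,1)$ |
| $E_u$ | $(1,\,0)$ | $(0,\,1)$ |
| $E_v$ | $(1,\,4/3)$ | $(1/3,\,0)$ |
| $I$ | $(8/5,\,8/5)$ | $(1/25,\,1/25)$ |
| $I$ | $(9/5,\,9/5)$ | $(1/100,\,1/100)$ |

The residuals show the sign pattern used in the proof of Theorem 3. From $(8/5,8/5)$ onward the error lies in $\mathcal N$, so a Newton step halves it and a double step gives $w^*$ exactly.

## 5. Conclusion

The NBGS and Newton phases of the hybrid method are instances of the single step (6), and inequality (7) controls that step. This gives strict monotone convergence from zero for every switching index, with no distinction between the critical and noncritical cases. Under the hypotheses of Section 3, the properties of the double Newton step follow from identity (8).
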